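# Revenue Management with Flexible Dates: A Doubly Logarithmic Guarantee in Quasi-Polynomial Time and Nearly Matching Hardness

Claude

*Autonomous unpublished manuscript*

We consider advance bookings of unit capacity resources by customers who are flexible about their dates. Customers arrive independently according to known, time dependent distributions. Each chooses among the offered stays under a multinomial logit model, and the stays may differ in resource, first day and length. Let $D$ be the length of the longest stay. We give a randomized static policy, computable in quasi-polynomial time, that earns an $\Omega(1/\log\log D)$ fraction of the expected revenue of the optimal online policy. This guarantee is nearly the best possible. Unless NP has randomized quasi-polynomial time algorithms, no quasi-polynomial time policy guarantees more than $O(\log\log\log D/\log\log D)$, even with a single resource. We also give a polynomial time policy with a guarantee of $\Omega(1/\sqrt{\log D})$. The best earlier guarantee that we know of is $\Omega(\log\log D/\log D)$, for the case in which the seller assigns the stays.

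## 1. Introduction

A seller of hotel rooms, rental homes or machine time commits capacity in blocks of consecutive days. A short stay sold today can prevent the sale of a long stay tomorrow, so the value of the remaining capacity depends on how the calendar is fragmented.

Rusmevichientong, Sumida, Topaloglu and Bai (2023) studied this problem when each customer has fixed dates and chooses among unique resources. They showed that the value of a resource separates over its uninterrupted stretches of available days, which leads to exact rollout of static policies and to an exact solution for one resource. Among their directions for research, they asked for a model with flexible dates. Flexibility removes the separability, because different stretches of the same calendar now compete for one customer.

One might still expect a constant guarantee. With fixed dates, constant guarantees are known under the multinomial logit model (Hu and Wu 2026). With flexible dates, the offline problem of assigning stays has one as well (Bar-Noy et al. 2001). We show that flexibility and uncertainty together rule out a constant, and that the unavoidable loss grows extremely slowly.

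**Main Contributions:** All of our guarantees are relative to the optimal online policy, under independent arrivals and multinomial logit choice. Assignment of stays by the seller is a special case.

*Polynomial Time Policy.* We give a policy with a guarantee of $\Omega(1/\sqrt{\log D})$ (Theorem 4.1). It rests on a linear program that limits how much demand a customer may place near any one day. Either this program has a large value and we can round it, or its dual prices leave each customer with few alternatives worth selling.

*Static Policy with a Doubly Logarithmic Guarantee.* In quasi-polynomial time, we compute a static policy with a guarantee of $\Omega(1/\log\log D)$ (Theorem 5.1). We show that one sample path of an optimal policy contains a good static plan, and we search for such a plan with a lifted linear program.

*Hardness of Approximation.* Even with one resource, a polynomial time policy cannot have a constant guarantee unless NP $\subseteq$ BPP. Unless NP has randomized quasi-polynomial time algorithms, Theorem 5.1 is tight among quasi-polynomial time policies up to a factor of $O(\log\log\log D)$ (Theorem 6.1).

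**Literature Review:** The closest work on flexible dates is by Chawla, Miller and Teng (2019). When the seller assigns the stays, they obtain an $\Omega(\log\log D/\log D)$ fraction of the hindsight optimum, even under an adversarial arrival order. This fraction is the best possible for that benchmark (Im and Wang 2011). We go beyond it by using the known arrival order and the online benchmark, as Papadimitriou et al. (2024) did for matching.

With fixed dates, the guarantees of Rusmevichientong et al. (2023) are of order $1/D$ in the worst case, and Simchi-Levi, Zheng and Zhu (2025) obtain a logarithmic dependence on $D$. Both papers allow more general choice models than we do. Hu and Wu (2026) obtain 0.171 under multinomial logit choice. With one customer type per period, Zhang, Li and Huh (2026) obtain $1/2$ under this model and $(1-1/e)/2$ under Markov chain choice.

We use several existing ideas. The bundles in Proposition 3.2 adapt those of Chawla et al. (2019). Extracting a nonadaptive plan from a random sample path is familiar from stochastic probing (Gupta, Nagarajan and Singla 2017). Our lifted program and its rounding follow Garg, Konjevod and Ravi (2000), Chekuri and Pál (2005), and Bamas, Li and Rohwedder (2025). These methods lose logarithmic or polylogarithmic factors in general, so our task is to reduce the loss to $\log\log D$ while accounting for random bookings. The hardness proof uses recursive composition in the spirit of Halperin and Krauthgamer (2003), along with the coloring symmetry used by Feige et al. (2002). Its new element is an arrival order that makes a calendar enforce the recursion.

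**Organization:** Section 2 gives the model, and Section 3 introduces the capped linear program. Sections 4 and 5 develop the two policies. Section 6 gives the hardness result, and Section 7 concludes.

## 2. Problem Formulation

We place the calendars of all resources end to end, obtaining one set of days $\mathcal T=\{1,\dots,T\}$, each with unit capacity. Bookings take place over periods $1,\dots,Q$. Each customer type $c$ belongs to one period $q_c$ and arrives in it with probability $\lambda_c>0$. At most one customer arrives per period, independently across periods, and we observe her type.

Type $c$ has a set $\mathcal J_c$ of *itineraries*, and these sets are disjoint. Itinerary $j\in\mathcal J_c$ occupies an interval $I_j\subseteq\mathcal T$ of at most $D$ days and pays $r_j\ge0$. We write $q_j=q_c$ and $\lambda_j=\lambda_c$. When offered $S\subseteq\mathcal J_c$, the customer books $j\in S$ with probability
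$$\phi_j(S)=\frac{w_j}{w_{0c}+\sum_{k\in S}w_k},$$
where $w_j>0$ and $w_{0c}\ge0$. If $w_{0c}=0$, the seller can assign any itinerary by offering it alone. Let $u_j=\phi_j(\{j\})$.

A policy offers only itineraries whose days are all available, and bookings are irrevocable. We let OPT be the largest expected revenue of a nonanticipating policy. The input is listed explicitly and has length $n\ge\max\{T,Q\}$. Quasi-polynomial time means $\exp((\log n)^{O(1)})$. Expected revenues include any randomization used to construct a policy.

**Static plans.** A *plan* is a nonnegative vector $\pi$ indexed by itineraries. It is *admissible* if $\pi_j\le u_j/2$ for all $j$ and $\sum_{j\in\mathcal J_c}\pi_j\le1/2$ for all $c$. The next lemma is a form of the sales based representation of the logit model (Gallego, Ratliff and Shebalov 2015).

**Lemma 2.1 (Implementing a Plan)** *If $\pi$ is admissible, then for each type $c$ we can efficiently sample an assortment, within the support of $\pi$, that sells each $j\in\mathcal J_c$ with probability exactly $\pi_j$.*

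*Proof:* If $w_{0c}=0$, offer $\{j\}$ with probability $\pi_j$. Otherwise, scale the weights so that $w_{0c}=1$, and let $\pi_0=1-\sum_{j\in\mathcal J_c}\pi_j$. Then $\pi_j/w_j\le1/2\le\pi_0$. Offer $S_t=\{j:\pi_j/w_j>t\}$, where $t\in[0,\pi_0]$ has density $1+\sum_{j\in S_t}w_j$. This density integrates to one, and $j$ sells with probability $\int_0^{\pi_j/w_j}w_j\,dt=\pi_j$. ∎

The *static policy* of an admissible plan zeroes the unavailable itineraries and applies Lemma 2.1. It sells each available itinerary with a fixed probability, so it can be evaluated exactly and rolled out as in Section 3 of Rusmevichientong et al. (2023). The probability that $j$ is unavailable in its period is at most
$$H_j(\pi)=\sum_{k:\ q_k<q_j,\ I_k\cap I_j\ne\varnothing}\lambda_k\pi_k .$$
We call an admissible plan *safe* if $H_j(\pi)\le1/2$ whenever $\pi_j>0$. The static policy of a safe plan earns at least $\frac12\sum_j\lambda_jr_j\pi_j$.

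**General policies.** Under any policy, let $\Pi_j$ be the probability of selling $j$, conditional on the history before period $q_j$ and on the arrival of its type. We always have $\Pi_j\le u_j$ and $\sum_{j\in\mathcal J_c}\Pi_j\le1$. Define the *exposure* of an interval $I$ as $\mathcal E(I)=\sum_q\xi_q$, where
$$\xi_q=\mathbb 1\{I\text{ is available at the start of }q\}\sum_{j:\ q_j=q,\ I_j\cap I\neq\varnothing}\lambda_j\Pi_j .$$

**Lemma 2.2 (Exposure)** *For every fixed interval $I$ and $s\ge0$, we have $\mathbb E[\mathcal E(I)]\le1$ and $\mathbb P\{\mathcal E(I)>s+1\}\le e^{-s}$.*

*Proof:* The quantity $\xi_q$ is the conditional probability that $I$ ceases to be available in period $q$, which gives the first claim. Because $(1-\xi)e^{\xi}\le1$, the process $\mathbb 1\{I\text{ is available at the start of }q\}\exp(\sum_{q'<q}\xi_{q'})$ is a nonnegative supermartingale starting at one. If $\mathcal E(I)>s+1$, the process exceeds $e^s$ in the last period that starts with $I$ available. The maximal inequality gives the second claim. ∎

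## 3. Static Policy from a Capped Linear Program

Let $m=\lceil\log_2D\rceil$ and $M=m+2$. The *rank* of day $x$ is the largest $i\le m$ such that $2^i$ divides $x$. An interval of at most $D$ days has a unique day of largest rank, which we call its *anchor*.

Let $\mathcal A(x)$ be the set of anchors of all such intervals that contain $x$. An interval whose anchor $v$ has rank $i$ lies strictly between $v-2^i$ and $v+2^i$. Thus $\mathcal A(x)$ has at most one day of each rank below $m$ and at most two of rank $m$, so $|\mathcal A(x)|\le M$. Also, $x\in\mathcal A(x)$.

A *group* $g$ consists of the itineraries of one type that share one anchor. It inherits the arrival probability $\lambda_g$ and period $q_g$ of that type. Let
$$P_g=\Big\{\pi\in\mathbb R_+^g:\ \pi_j\le u_j\ \ \forall j\in g,\ \ \sum_{j\in g}\pi_j\le1\Big\}.$$
For $B\in[1,M]$, the *capped linear program* is
$$Z(B)=\max\Big\{\sum_j\lambda_jr_jz_j:\ \sum_{j:\,x\in I_j}\lambda_jz_j\le1\ \ \forall x,\quad\sum_{j\in\mathcal J_c}z_j\le1\ \ \forall c,\quad Bz_g\in P_g\ \ \forall g\Big\}.\tag{1}$$

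Because of the caps, $Z(B)$ need not bound OPT from above. Its dual identifies the revenue that it misses. Let $\mu_x$ and $\lambda_c\alpha_c$ be optimal multipliers for the first two families of constraints. For $j\in\mathcal J_c$, define the *reduced revenue*
$$\rho_j=\Big(r_j-\alpha_c-\sum_{x\in I_j}\mu_x\Big)^+\le r_j .$$
Call $j$ *profitable* if $\rho_j>0$, and let $\kappa_g=\min\{1,\sum_{j\in g:\rho_j>0}u_j\}$. Let $\mathrm{OPT}_\rho$ be the optimal expected revenue when $\rho$ replaces $r$.

**Lemma 3.1 (Reduced Revenues)** *For every $B\in[1,M]$, the following hold.*

(a) $\mathrm{OPT}\le Z(B)+\mathrm{OPT}_\rho$.

(b) $\sum_g\lambda_g\max_{\pi\in P_g}\rho\cdot\pi\le B\,Z(B)$.

(c) $\sum_{g\subseteq\mathcal J_c}\kappa_g\le B$ *for every type $c$.*

*Proof:* Dualizing the first two families of constraints gives
$$Z(B)=\sum_x\mu_x+\sum_c\lambda_c\alpha_c+\frac1B\sum_g\lambda_g\max_{\pi\in P_g}\rho\cdot\pi,$$
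which implies (b). We have $r_j\le\rho_j+\alpha_c+\sum_{x\in I_j}\mu_x$. Each day is sold at most once and each customer books at most once, so summing over the bookings of a policy gives (a).

If $z$ solves (1), then $Bz_g$ maximizes the Lagrangian over $P_g$. Its entries sum to at least $\kappa_g$, since otherwise some profitable entry could be increased. Now (c) follows from $\sum_{j\in\mathcal J_c}z_j\le1$. ∎

With the tightest cap, we can round the program with a constant loss. The proof is in Appendix A.

**Proposition 3.2 (Rounding the Capped Program)** *In polynomial time, we can sample a safe plan whose static policy earns at least $Z(M)/320$ in expectation.*

## 4. Polynomial Time Policy with Interval Based Value Functions

By Lemma 3.1(c), scaling all sales down by a factor of $2B$ lets the groups of a customer be managed separately. This restores separability over available intervals.

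**Theorem 4.1 (Performance of the Polynomial Time Policy)** *A randomized polynomial time policy earns at least $\mathrm{OPT}/(324\sqrt M)$, where $M=\lceil\log_2D\rceil+2$.*

*Proof:* Compute $\rho$ with $B=\lceil\sqrt M\rceil$, and let $\epsilon=1/(2B)$. For a set $X$ of available days, let $P_g(X)$ contain the vectors in $P_g$ supported on profitable itineraries with $I_j\subseteq X$. Starting from $V^{Q+1}=0$, define
$$V^q(X)=V^{q+1}(X)+\epsilon\sum_{g:\,q_g=q}\lambda_g\max_{\pi\in P_g(X)}\sum_{j\in g}\pi_j\big[\rho_j-\Delta_j(X)\big],\tag{2}$$
where $\Delta_j(X)=V^{q+1}(X)-V^{q+1}(X\setminus I_j)$. By Lemma 3.1(c), the maximizers scaled by $\epsilon$ are admissible. Implementing them through Lemma 2.1 earns at least $V^1(\mathcal T)$.

All available itineraries of a group lie in the maximal available interval that contains its anchor. By backward induction, $V^q(X)$ is therefore the sum of $V^q(J)$ over the maximal intervals $J$ of $X$. We can thus solve (2) with $O(T^2)$ states per period.

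The right side of (2) is a maximum of convex combinations of $V^{q+1}(X)$ and the terms $\rho_j+V^{q+1}(X\setminus I_j)$. By induction, $V^q$ is increasing in $X$, so $\Delta_j\ge0$. For any policy in state $X$ in period $q$, we get
$$\sum_{j:\,q_j=q}\lambda_j\Pi_j\Big[\rho_j-\frac{\Delta_j(X)}\epsilon\Big]\le\sum_{j:\,q_j=q}\lambda_j\Pi_j\big[\rho_j-\Delta_j(X)\big]\le\frac{V^q(X)-V^{q+1}(X)}\epsilon .$$
The last step drops the unprofitable itineraries, whose terms are nonpositive. Taking expectations and summing over periods gives $\mathrm{OPT}_\rho\le2B\,V^1(\mathcal T)$.

Scaling a solution of (1) by $B/M$ shows that $Z(B)\le(M/B)Z(M)$. By Lemma 3.1(a),
$$\mathrm{OPT}\le\sqrt M\,Z(M)+4\sqrt M\,V^1(\mathcal T)\le324\sqrt M\,\max\{Z(M)/320,\ V^1(\mathcal T)\}.$$
We use the policy of Proposition 3.2 or that of (2), according to which term is larger. ∎

## 5. Static Policy with a Doubly Logarithmic Guarantee

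The policy above loses a factor proportional to $B$. We now reduce this loss to a logarithm, which allows us to use $B=M$.

**Theorem 5.1 (Performance of the Static Policy)** *In time $\exp(O(\log^4n))$, we can sample a safe plan whose static policy earns, in expectation, at least*
$$\frac{\mathrm{OPT}}{256\,(5+\ln M)},\qquad\text{where }M=\lceil\log_2D\rceil+2 .$$

Throughout this section, $\rho$ is computed with $B=M$. We set
$$\eta=1+\lceil2\ln M\rceil,\qquad\Gamma=4\eta+2,\qquad\Lambda=1+\lceil\ln(MT^2)\rceil,\qquad d=1+\lceil\log_{4/3}(QT)\rceil .$$

### 5.1 A Plan from One Sample Path

A union bound over all intervals limits their exposures only to $O(\log n)$. To obtain $O(\log M)$, we test just $M$ intervals for each anchor and discard the anchors that fail.

**Lemma 5.2 (Sample Path Plan)** *There exist a sample path of bookings and a plan $\pi^\circ$, with $\pi^\circ_j\le u_j$ for all $j$ and $\sum_{j\in\mathcal J_c}\pi_j^\circ\le1$ for all $c$, such that the following hold.*

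(a) *If $\pi^\circ_j>0$, then $j$ is profitable, $I_j$ is available at the start of period $q_j$ on the path, and $H_j(\pi^\circ)\le4\eta$.*

(b) *If an interval $J$ is available at the start of period $\tau$ on the path, then $\sum_{k:\,q_k<\tau,\ I_k\cap J\ne\varnothing}\lambda_k\pi_k^\circ\le\Lambda$.*

(c) $\sum_j\lambda_j\rho_j\pi^\circ_j\ge\mathrm{OPT}_\rho-2Z(M)$.

*Proof:* Run an optimal policy for the reduced revenues, so that $\mathrm{OPT}_\rho=\mathbb E[\sum_j\lambda_j\rho_j\Pi_j]$. Call a day $x$ *good* if, for every $v\in\mathcal A(x)$, the interval with endpoints $x$ and $v$ has exposure at most $\eta$. Call the path *regular* if every interval has exposure at most $\Lambda$.

By Lemma 2.2, a given day fails to be good with probability at most $1/M$. The path fails to be regular with probability at most $1/M$ as well. Set $\pi_j^\circ=\Pi_j$ if the path is regular, $j$ is profitable and its anchor is good. Set $\pi_j^\circ=0$ otherwise.

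By Lemma 3.1(b), the expected reduced revenue that we discard is at most
$$\frac2M\sum_g\lambda_g\max_{\pi\in P_g}\rho\cdot\pi\le2Z(M).$$
Hence some regular path satisfies (c). It satisfies (b) by regularity.

It remains to bound $H_j(\pi^\circ)$ when $\pi_j^\circ>0$. Let $I_j=[s,f]$ have anchor $v$. Every itinerary contributing to $H_j(\pi^\circ)$ has a good anchor, and we classify these itineraries by the location of that anchor.

*Anchors in $[v,f]$.* Let $x$ be the largest of them. Then $v\in\mathcal A(x)$, and all of these itineraries meet $[v,x]$. This interval is still available in period $q_j$, so they contribute at most $\mathcal E([v,x])\le\eta$.

*Anchors larger than $f$.* Let $x$ be the smallest of them. Each of these itineraries meets $I_j$ and has its anchor at or after $x$, so it contains $x$. Each is also available in its own period, so they contribute at most $\mathcal E(\{x\})\le\eta$.

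The two cases to the left of $v$ are symmetric. ∎

### 5.2 A Lifted Linear Program

We search for a plan by recursively dividing the itineraries. Given an interval $J$ and a period $\tau$, itinerary $j$ is *inside* $(J,\tau)$ if $q_j\ge\tau$ and $I_j\subseteq J$. It is *outside* if $q_j<\tau$ or $I_j\cap J=\varnothing$. It may be neither. We use two properties.

* **(P1)** If $k$ is inside and $j$ is outside, then $k$ does not appear in the sum $H_j$.
* **(P2)** No group has both an inside and an outside itinerary, because its itineraries share a period and a day.

Outside itineraries can block inside ones, and we record this effect approximately. A *profile* on $J$ is a function of the subintervals of $J$ of the form $G([s,f])=G^+(f)-G^-(s)$, where $G^+$ and $G^-$ are nondecreasing with values in $\{0,\frac1d,\frac2d,\dots,\Lambda\}$.

We build a tree of *positions*. Each position has a *region*, which is a set of itineraries, and a *charge* for each itinerary in the region. The root has depth zero, contains all profitable itineraries and has zero charges. There are two kinds of *moves* at a position.

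* A *stop* names a period $q$. Its *eligible* itineraries are those in the region with period $q$ and charge at most $\Gamma$.
* A *split*, allowed at depth less than $d$, names $(J,\tau)$ and a profile $G$ on $J$. It creates two child positions. The *inner* child receives the inside itineraries of the region, with the charge of $j$ increased by $G(I_j)$. The *outer* child receives the outside itineraries, with unchanged charges.

There are at most $(T+1)^{2\Lambda d}$ profiles on an interval. Since $\Lambda$ and $d$ are $O(\log n)$, the tree has size $\exp(O(\log^4n))$.

We use a variable $p(a)\ge0$ for each move $a$, and a variable $y(a,j)\ge0$ for each stop $a$ and eligible $j$. For a position $\sigma$, let $p(\sigma)$ be the variable of the move that creates it, with $p(\text{root})=1$. Let $Y_j(\sigma)$ be the sum of $y(a,j)$ over the stops at or below $\sigma$. Consider
$$
\begin{aligned}
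Z^{\rm lift}=\max\ \ &\sum_j\lambda_j\rho_jY_j(\text{root})\\
\text{st}\ \ &\sum_{a\text{ at }\sigma}p(a)=p(\sigma)&&\forall\sigma&&(3)\\
&y(a,j)\le u_jp(a),\quad\sum_{k\in\mathcal J_c}y(a,k)\le p(a)&&\forall\text{ stops }a,\ \forall j,\ \forall c&&(4)\\
&\sum_{j\in\mathcal J_c}Y_j(\sigma)\le p(\sigma)&&\forall\sigma,\ \forall c&&(5)\\
&\sum_{k:\,I_k\cap I\ne\varnothing}\lambda_kY_k(\text{outer}(a))\le G(I)\,p(a)&&\forall\text{ splits }a=(J,\tau,G),\ \forall\text{ intervals }I\subseteq J.&&(6)
\end{aligned}
$$

**Proposition 5.3 (Upper Bound on Optimal Performance)** *We have $\mathrm{OPT}\le3Z(M)+Z^{\rm lift}$.*

*Proof:* By Lemmas 3.1(a) and 5.2(c), it is enough to construct a feasible solution with $Y_j(\text{root})=\pi_j^\circ$.

On the path of Lemma 5.2, call $(J,q)$ a *cell* if $J$ is a maximal available interval at the start of period $q$. The parent of a cell is the cell of the previous period that contains it. The cells form a tree with root $(\mathcal T,1)$, at most $QT$ nodes and at most two children per node. Each $j$ with $\pi_j^\circ>0$ belongs to the cell of period $q_j$ that contains $I_j$. It is inside a cell $(J,\tau)$ if its own cell is in the subtree of $(J,\tau)$, and it is outside otherwise.

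Given a set $X$ of at least two cells, take a deepest cell whose subtree contains at least $|X|/4$ members of $X$. This subtree contains fewer than $1+|X|/2$ members, and exactly one if $|X|\le3$. It therefore divides $X$ into two parts of size at most $3|X|/4$.

Start at the root position with all cells. While a position holds at least two cells, split at the cell just described and pass the two parts to the children. A position holding one cell stops in the period of that cell, with $y(a,j)=\pi_j^\circ$ for the itineraries of the cell. This happens within depth $d$. Set $p(a)=1$ for the moves used, and set all remaining variables to zero. Constraints (3)–(5) hold.

We still need to choose the profiles. At a split $(J,\tau)$, consider the itineraries of the cells passed to the outer child that meet $J$, and give each the mass $\lambda_k\pi_k^\circ$. Their periods precede $\tau$, so their total mass is at most $\Lambda$ by Lemma 5.2(b).

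The mass meeting $[s,f]\subseteq J$ equals the mass that starts on or before $f$, minus the mass that ends before $s$. Round the first quantity up and the second down to multiples of $1/d$. The resulting profile satisfies (6) and overstates each mass by at most $2/d$.

For any $j$ with $\pi_j^\circ>0$, the outer parts at the splits where $j$ goes inside are disjoint. Its final charge is therefore at most $H_j(\pi^\circ)+2\le\Gamma$, so it is eligible at its stop. ∎

### 5.3 Rounding the Lifted Linear Program

**Proposition 5.4 (Lower Bound on Policy Performance)** *From an optimal solution of the lifted program, we can sample a safe plan whose static policy earns at least $Z^{\rm lift}/(32\Gamma)$ in expectation.*

*Proof:* Start at the root. At each position $\sigma$ that we reach, select move $a$ with probability $p(a)/p(\sigma)$. After a split, continue independently from both children. At a selected stop $a$, set $\hat\pi_j=y(a,j)/p(a)$. The regions of the selected stops are disjoint, and we set all other entries of $\hat\pi$ to zero. Given that $\sigma$ is reached, the mean of $\hat\pi_j$ is $Y_j(\sigma)/p(\sigma)$ for each $j$ in its region.

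Fix a stop $a$ and an itinerary $j\in\mathcal J_c$ with $y(a,j)>0$, and condition on selecting $a$. This fixes the moves on the path to $a$, but does not affect the selections below the siblings of that path.

*Blocking by earlier bookings.* Itineraries at the same stop have the same period, so they do not contribute to $H_j(\hat\pi)$. By (P1), neither do inner siblings. By (6), each outer sibling contributes at most $G(I_j)$ in expectation. These terms add up to the charge of $j$, so
$$\mathbb E[H_j(\hat\pi)\mid a]\le\Gamma.\tag{7}$$

*Competition for the customer.* Let $\kappa_c(\sigma)$ be the sum of $\kappa_g$ over the groups of type $c$ that meet the region of $\sigma$. By (P2), the values at the two children of a split add up to at most $\kappa_c(\sigma)$. Together with (4), this shows that the entries of $\hat\pi$ for type $c$ at or below $\sigma$ always sum to at most $\kappa_c(\sigma)$. By Lemma 3.1(c), $\kappa_c(\text{root})\le M$.

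Order the selected stops by a depth first search that first visits the child with the larger $\kappa_c$, with a fixed rule for ties. Let $X_j$ be the sum of the entries of $\hat\pi$ for type $c$ over the stops up to and including that of $j$.

Let $\sigma^*$ be the first position on the path to $a$ with $\kappa_c\le1$, or the last position if there is none. The stops at or below $\sigma^*$ contribute at most one to $X_j$. Above $\sigma^*$, a sibling contributes only when the path enters the child visited second. Each such step at least halves $\kappa_c$, so there are at most $\lceil\log_2M\rceil$ of them. By (5), each contributes at most one in expectation. Hence
$$\mathbb E[X_j\mid a]\le\log_2M+2\le\Gamma.\tag{8}$$

Retain $j$ if $H_j(\hat\pi)\le4\Gamma$ and $X_j\le4\Gamma$. By (7), (8) and Markov's inequality, this event has conditional probability at least $1/2$. Set $\pi_j=\hat\pi_j/(8\Gamma)$ for retained itineraries and $\pi_j=0$ for the others.

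We have $\pi_j\le u_j/2$, and $H_j(\pi)\le1/2$ whenever $\pi_j>0$. The bound on $X_j$ for the last retained itinerary of type $c$ gives $\sum_{j\in\mathcal J_c}\pi_j\le1/2$. Thus $\pi$ is safe. Since $r_j\ge\rho_j$, its static policy earns at least $\frac12\cdot\frac12\cdot\frac1{8\Gamma}Z^{\rm lift}$ in expectation. ∎

**Proof of Theorem 5.1:** Use Proposition 3.2 or 5.4, whichever has the larger lower bound. By Proposition 5.3, this bound is at least $\mathrm{OPT}/(960+32\Gamma)$. Finally, $\Gamma\le10+8\ln M$. ∎

## 6. Hardness of Approximation

Call an instance *simple* if it has one resource and one type per period, all no-purchase weights are zero, and the itineraries of each type have equal lengths and revenues. The running time of a policy includes both its construction and its online decisions.

**Theorem 6.1 (Hardness)** *The following hold even for simple instances.*

(a) *Approximating* OPT *within any constant factor is NP-hard. Unless NP $\subseteq$ BPP, no randomized polynomial time policy has a positive constant guarantee.*

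(b) *There is a constant $C$ such that, unless NP has bounded error quasi-polynomial time algorithms, no randomized quasi-polynomial time policy has a guarantee of $C\log\log\log D/\log\log D$ for all large $D$.*

The notation introduced below is local to this section and Appendices B and C. We write $[K]=\{1,\dots,K\}$.

### 6.1 The Starting Problem

By Feige et al. (2002), there is $\epsilon_0>0$ for which it is NP-hard to distinguish two kinds of 5-regular graphs. A *yes-graph* is 3-colorable. In a *no-graph*, every 3-coloring leaves at least an $\epsilon_0$ fraction of the edges monochromatic. Appendix B derives the following consequence.

**Lemma 6.2 (Hypergraph)** *Given an integer $h\ge3$ and such a graph on $n_0$ vertices, we can construct, in time $n_0^{h^{O(1)}}$, a regular $K$-uniform multihypergraph with $K=h^{O(1)}$ and vertex set $\mathcal V$ that has the following properties.*

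(a) *For a yes-graph, there is a coloring $\chi:\mathcal V\to[K]$ under which every hyperedge contains each color exactly once.*

(b) *For a no-graph, every $f:\mathcal V\to[0,1]$ with mean $\bar f$ and every $\theta\in[1/h,1/2]$ satisfy, for a uniform hyperedge $e$,*
$$\mathbb E\Big[1-\prod_{v\in e}(1-f(v))\Big]\le\Big(1-\frac\theta2\Big)K\bar f+\frac{\theta^2}2.\tag{9}$$

The union bound for the left side of (9) is $K\bar f$. Our instance compounds the improvement over this bound $h$ times.

### 6.2 The Booking Instance

Let $R=4Kh$ and $L=R^{h+1}$. Disjoint copies of the hypergraph preserve Lemma 6.2, so we assume $|\mathcal V|\ge\max\{2Lh,n_0\}$.

*Calendar.* A *word* is a nonempty string over $[R]$ of length at most $h+1$. Words are in dictionary order, with a prefix preceding its extensions. The $L$ words of length $h+1$ are *levels*. For a level $b$, let $b^i=(b_1,\dots,b_i)$.

A day is a function $\omega$ from words to $\mathcal V$, and days are ordered lexicographically. A *block* of level $b$ is the set of days with prescribed values on all words up to and including $b$. Blocks are intervals. Let $N_b$ be the number of blocks of level $b$. If $b'>b$, then $N_{b'}\ge|\mathcal V|N_b$.

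*Menus.* A random *menu* of level $b$ is generated by scanning the words up to $b$ in order, starting with one empty branch.

* At each of $b^1,\dots,b^h$, every branch draws an independent uniform hyperedge. It divides into $K$ branches, each assigning a different vertex of the hyperedge to this word.
* At every other word, every branch assigns an independent uniform vertex.

The result is a set of $K^h$ distinct blocks. All outcomes of the draws are equally likely. By regularity, each block of level $b$ occurs in the same number $s_b$ of outcomes.

*Customers.* For each level $b$ and *label* $a\in[K]^h$, there is a *phase* $(b,a)$ with one period for each outcome of the menu procedure. The customer of that period arrives with probability $1/(2Ls_b)$. She accepts any block on her menu and pays $r_b=2/N_b$. Phases occur in the lexicographic order of
$$(b_1,a_1,b_2,a_2,\dots,b_h,a_h,b_{h+1}).\tag{10}$$

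Within a phase, the customers that list a given block have total arrival probability $1/(2L)$. Serving every arrival would earn $1/(LK^h)$ per phase in expectation, and one in total. There are at most $2L$ words, so the instance can be constructed in time $n_0^{h^{O(h)}}$.

**Proposition 6.3 (Yes-Graphs)** *For a yes-graph, $\mathrm{OPT}\ge1/2$.*

*Proof:* Give a block of level $b$ the label $(\chi(\omega(b^1)),\dots,\chi(\omega(b^h)))$, where $\omega$ is any of its days. Each menu contains exactly one block with each label. In phase $(b,a)$, direct every customer to her block with label $a$, and sell it if it is available. Each block receives customers in only one phase.

Suppose that a block of level $b$ contains a block of level $b'>b$, and that the levels first differ in position $i$. The labels of the blocks agree in positions $1,\dots,i-1$. By (10), the larger block has the earlier phase.

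A customer can therefore be blocked only by an earlier customer directed to one of the at most $L$ blocks containing hers. This has probability at most $L\cdot\frac1{2L}=\frac12$. ∎

**Proposition 6.4 (No-Graphs)** *For a no-graph, $\mathrm{OPT}\le17/h$.*

The proof is in Appendix C. A policy earns little by selling small blocks inside a large block that it still keeps available, so it must essentially proceed from large blocks to small ones. The order (10) then forces it to commit to $a_i$ before the branching at $b^{i+1}$, with rare exceptions. This commitment allows us to apply (9) at each of the $h$ branchings.

**Proof of Theorem 6.1:** For fixed $h$, the construction takes polynomial time, and Propositions 6.3 and 6.4 give a gap of $h/34$. This proves the first claim.

A policy with a guarantee of at least $68/h$ earns at least $34/h$ for a yes-graph and at most $17/h$ for a no-graph. The revenue of one run is at most $\sum_bN_br_b=2L$, so $O(L^2h^2)$ independent simulations distinguish the cases with bounded error. Taking a large fixed $h$ completes (a).

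For (b), take $h=\lfloor\log\log n_0/\log\log\log n_0\rfloor$. The construction takes quasi-polynomial time, and $n_0\le D\le\exp((\log n_0)^{O(1)})$. Hence $h=\Theta(\log\log D/\log\log\log D)$, and the same simulation applies when $C$ is large enough. ∎

## 7. Conclusion

For unit capacities, independent arrivals and multinomial logit choice over flexible dates, the best guarantee attainable in quasi-polynomial time is $(\log\log D)^{-1+o(1)}$, under the complexity assumption in Theorem 6.1(b). The hardness already appears with one resource, where the problem with fixed dates is exactly solvable.

Two gaps remain. Our bounds differ by a factor of order $\log\log\log D$, and in polynomial time we obtain only $\Omega(1/\sqrt{\log D})$. We also have not optimized the constants or tested the policies numerically. The lifted program is too large for direct use, so the natural candidate for experiments is the policy in Section 4, which needs only compact linear programs and a dynamic program over intervals.

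## Appendix A: Rounding the Capped Linear Program

We prove Proposition 3.2. Let $z$ solve (1) with $B=M$, and ignore itineraries with $z_j=0$. Let $\ell_v(x)$ be the sum of $\lambda_jz_j$ over the itineraries with anchor $v$ that contain $x$. This function is nondecreasing up to $v$ and nonincreasing afterwards, and $\sum_v\ell_v(x)\le1$.

For $j$ with anchor $v$, let $p_j$ be the smallest number in $\{\frac1M,\frac2M,\frac4M,\dots\}$ that is at least $\min_{x\in I_j}\ell_v(x)$. Note that $p_j\le2$. The *bundle* $(v,p)$ consists of the itineraries with anchor $v$ and $p_j=p$. Its *span* is the union of their intervals, which is an interval. Bundles have two properties.

First, the sum of $\lambda_jz_j$ over a bundle $(v,p)$ is at most $2p$. Each member has an endpoint at which $\ell_v\le p$. Among the members for which this holds at the left endpoint, take the largest left endpoint. All of those members contain it, so they contribute at most $p$. The same argument applies on the right.

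Second, the sum of $p$ over the bundles whose spans contain a day $x$ is at most five. Such a bundle has $v\in\mathcal A(x)$, and either $p=1/M$ or $p<2\ell_v(x)$. The sum is therefore at most $\sum_{v\in\mathcal A(x)}(\frac1M+4\ell_v(x))\le5$.

Open each bundle independently with probability $p/20$. Keep an open bundle if the left endpoint of its span lies in no other open span. The kept spans are disjoint. Let $X_c$ be the sum of $z_j/p_j$ over the itineraries of type $c$ in open bundles. For $j\in\mathcal J_c$, set $\pi_j=z_j/(4p_j)$ if its bundle is kept and $X_c\le2$. Set $\pi_j=0$ otherwise.

Because $p_j\ge1/M$ and $Mz_g\in P_g$, we have $\pi_j\le u_j/4$. Also, $\sum_{j\in\mathcal J_c}\pi_j\le1/2$. Disjointness and the first property give $H_j(\pi)\le1/2$ whenever $\pi_j>0$. Thus $\pi$ is safe.

Condition on the bundle of $j$ being open. By the second property, it fails to be kept with probability at most $1/4$. It contributes at most one to $X_c$, since $Mz_g\in P_g$. The other bundles contribute at most $1/20$ in expectation, so $X_c>2$ with probability at most $1/20$.

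It follows that $\mathbb E[\pi_j]\ge\frac{p_j}{20}\cdot\frac12\cdot\frac{z_j}{4p_j}=\frac{z_j}{160}$. The static policy therefore earns at least $Z(M)/320$ in expectation. ∎

## Appendix B: Construction of the Hypergraph

We prove Lemma 6.2 using a standard two-prover game. Draw a uniform $t$-tuple $\mathbf v$ of vertices of the graph, and a tuple $\mathbf e$ containing an independent uniform incident edge for each of them. One prover sees $\mathbf e$ and gives one of the $6^t$ answers that color each edge properly. The other sees $\mathbf v$ and answers in $[3]^t$. They win if their answers agree on $\mathbf v$.

By Raz (1998), there is a constant $\gamma>0$ such that the winning probability for a no-graph is at most $2^{-\gamma t}$; see Corollary 2.3 in Chuzhoy, Kim and Nimavat (2017). Take $t=O(\log h)$ so that this probability is at most $1/h^2$, and let $K=6^t$.

Let $\mathcal V$ contain all pairs $(\mathbf e,\alpha)$ of an edge tuple and an answer. The hyperedges use complementary sets, as in Lund and Yannakakis (1994). Draw $\mathbf v$, two conditionally independent incident tuples $\mathbf e$ and $\mathbf e'$, and a uniform subset $S\subseteq[3]^t$. For every outcome, include the hyperedge
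$$\{(\mathbf e,\alpha):\alpha|_{\mathbf v}\in S\}\ \cup\ \{(\mathbf e',\alpha):\alpha|_{\mathbf v}\notin S\}.$$
Its two parts are disjoint, and it has $2^t3^t=K$ vertices. Every vertex is equally likely to belong to it, so the hypergraph is regular.

*Yes-graphs.* Fix a proper coloring. Each answer for $\mathbf e$ is obtained from this coloring by a unique $t$-tuple of permutations of $[3]$. Let $\chi(\mathbf e,\alpha)$ be that tuple. The answers for $\mathbf e$ and $\mathbf e'$ with a given tuple agree on $\mathbf v$, so exactly one of the two parts contains a vertex of that color. This proves (a).

*No-graphs.* First, let $f$ be the indicator of $U\subseteq\mathcal V$. Let $N(\mathbf e)$ count the answers $\alpha$ with $(\mathbf e,\alpha)\in U$. Write $K\bar f=\mathbb E[N(\mathbf e)]=\mu_1+\mu_2$, where $\mu_1=\mathbb P\{N(\mathbf e)=1\}$.

Given $\mathbf e$, the first part meets $U$ with probability at most $1-2^{-N(\mathbf e)}$, which is at most $3N(\mathbf e)/8$ when $N(\mathbf e)\ge2$. The second part is symmetric. The two unconditional probabilities therefore sum to at most $\mu_1+\frac34\mu_2$.

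By conditional independence and Jensen's inequality, $N(\mathbf e)=N(\mathbf e')=1$ with probability at least $\mu_1^2$. The probability that this happens and the two unique answers agree on $\mathbf v$ is at most $1/h^2$. Indeed, the second prover could sample $\mathbf e'$ and report the restriction of its unique answer. When the answers disagree, both parts meet $U$ with probability $1/4$. Hence the hyperedge meets $U$ with probability at most
$$K\bar f-\tfrac14(\mu_2+\mu_1^2)+\tfrac1{4h^2}.$$
For $\theta\in[1/h,1/2]$, we have $\mu_2+\mu_1^2\ge2\theta(\mu_1+\mu_2)-\theta^2$, which gives (9). For general $f$, include each $v$ in $U$ independently with probability $f(v)$ and take expectations. ∎

## Appendix C: Upper Bound for No-Graphs

We prove Proposition 6.4. Fix an optimal policy, so that $\mathrm{OPT}=\mathbb E[\sum_j\lambda_jr_j\Pi_j]$.

### C.1 Removing Premature Sales

On a sample path, call $(b,a,x)$ *active* if some itinerary of phase $(b,a)$ with block $x$ has $\Pi_j>0$. An active triple $(b',a',x')$ is *premature* if there is an active triple $(b,a,x)$ in a later phase with $b<b'$ and $x\supset x'$. In this case, we charge the premature triple to one such $x$.

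The block $x$ is available throughout every phase charged to it. The itineraries charged to $x$ therefore satisfy $\sum\lambda_j\Pi_j\le\mathcal E(x)$, and each pays at most $r_b/|\mathcal V|$. By Lemma 2.2, premature triples contribute at most
$$\sum_b\frac{N_br_b}{|\mathcal V|}=\frac{2L}{|\mathcal V|}\le\frac1h$$
to OPT.

Now fix a sample path, and let $O$ be its set of active triples that are not premature. Draw a uniform phase $(b,a)$ and a random menu of level $b$. Let $P_0$ be the probability that the menu contains a block $x$ with $(b,a,x)\in O$. Each customer has $\sum_j\Pi_j\le1$, so the triples in $O$ contribute at most $P_0$ to $\sum_j\lambda_jr_j\Pi_j$. It remains to show that $P_0\le16/h$.

### C.2 Labels Change Rarely

For a day $\omega$, list in phase order the pairs $(b,a)$ such that $(b,a,x)\in O$ for the block $x$ of level $b$ that contains $\omega$. Call these the *entries* of $\omega$. Their levels are nondecreasing, because no triple in $O$ is premature.

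Let $\nu_i$ be the number of distinct prefixes $(b_1,a_1,\dots,b_i,a_i)$ in the list, so that $\nu_0\le1$. The prefix ending with $b_i$ is determined by the prefix ending with $a_{i-1}$ and by $b^i$. Both are nondecreasing along the list, so together they take at most $\nu_{i-1}+R^i$ values. Thus $\nu_i\le K(\nu_{i-1}+R^i)$. Since $R\ge2K$, induction gives
$$\nu_i\le2KR^i .$$

Similarly, an entry is determined by its level and its prefix ending with $a_h$. Any set $\mathcal B$ of levels therefore accounts for at most $|\mathcal B|+\nu_h$ entries. In particular, each day has at most $2L$ entries.

For $0\le i<h$, call $(b,a,\omega)$ *$i$-consistent* if $\omega$ has an entry whose level precedes the word $b^{i+1}$, and the label of the last such entry begins with $(a_1,\dots,a_i)$.

**Lemma C.1 (Few Inconsistent Entries)** *For each $\omega$ and $i$, at most $L/h$ entries of $\omega$ fail to be $i$-consistent.*

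*Proof:* Take such an entry $(b,a)$, and consider the first entry with the same prefix $(b_1,a_1,\dots,b_i,a_i)$. Suppose that its level precedes $b^{i+1}$. The last entry whose level precedes $b^{i+1}$ then lies between the two and shares this prefix, contradicting inconsistency.

The level of the first entry therefore begins with $b^{i+1}$. This leaves at most $\nu_i$ possibilities for $b^{i+1}$, each of which begins $R^{h-i}$ levels. The number of inconsistent entries is at most $\nu_iR^{h-i}+\nu_h\le4KR^h=L/h$. ∎

### C.3 The Recursion

Let $b$, $a$ and $\omega$ be independent and uniform. For $1\le i\le h$, continue the menu procedure for level $b$ from a single branch that agrees with $\omega$ on all words up to and including $b^i$. Let $\Phi_i(b,a,\omega)$ be the probability that this branch produces a block $x$ with $(b,a,x)\in O$. Define $\Phi_0$ by starting from the empty branch, and let $P_i=K^i\,\mathbb E[\Phi_i]$. This agrees with the earlier definition of $P_0$.

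By regularity and the union bound,
$$\Phi_i\le K^{h-i}\,\mathbb P\{(b,a)\text{ is an entry of }\omega\mid b,\ a,\ \omega\text{ up to }b^i\}.\tag{11}$$
There are $LK^h$ phases and at most $2L$ entries per day, so $P_h\le2$.

Fix $i<h$, and let $\mathcal C$ be the event that $(b,a,\omega)$ is $i$-consistent. This event is determined by $b$, $a$ and the values of $\omega$ on the words strictly before $b^{i+1}$. The entry used in its definition does not depend on $a$, so $\mathbb P(\mathcal C)\le K^{-i}$.

Condition on $b$, $a$ and those values of $\omega$. Then $\Phi_{i+1}$ is a function $f$ of the uniform vertex $\omega(b^{i+1})$. The branches created at $b^{i+1}$ continue independently, so the probability that at least one succeeds is the left side of (9). Averaging this probability gives $\mathbb E[\Phi_i]$.

Apply (9) on $\mathcal C$ and the union bound $K\bar f$ on its complement. For $\theta\in[1/h,1/2]$, we obtain
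$$P_i\le\Big(1-\frac\theta2\Big)P_{i+1}+\frac{\theta^2}2+\frac\theta2\,K^{i+1}\,\mathbb E\big[\Phi_{i+1}\mathbb 1_{\mathcal C^c}\big].$$
By (11) and Lemma C.1, $K^{i+1}\mathbb E[\Phi_{i+1}\mathbb 1_{\mathcal C^c}]\le1/h\le\theta$. Therefore,
$$P_i\le\Big(1-\frac\theta2\Big)P_{i+1}+\theta^2.\tag{12}$$

We show by induction that $P_{h-s}\le16/(s+8)$ for $0\le s\le h$. The case $s=0$ is the bound $P_h\le2$. For $s<h$, take $\theta=4/(s+8)$, which lies in $[1/h,1/2]$ because $h\ge3$. Then (12) gives
$$P_{h-s-1}\le\frac{16}{s+8}-\frac{16}{(s+8)^2}\le\frac{16}{s+9}.$$
Thus $P_0\le16/h$ on every sample path. Adding the contribution of the premature triples gives $\mathrm{OPT}\le17/h$. ∎
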